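# How Much of Mechanism K's Advantage Survives Many Tasks? The Optimal Makespan Ratio Without Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of tasks on $n$ unrelated machines that receive no payments and are bound by their declared costs. For one task, Koutsoupias [2014] gave two truthful-in-expectation mechanisms, K and P, with approximation ratios $\frac{n+1}{2}$ and $n$. Gao and Zhang [2022] proved that K is at least as good as P on every input. For the makespan of many tasks, P has a known extension that keeps the ratio $n$, and the best known lower bound is still $\frac{n+1}{2}$. We ask what plays the role of K in this setting, and how much of its advantage remains.

We show that the advantage is $(2+o(1))\sqrt n$. First, no truthful-in-expectation mechanism has makespan ratio below $n-2\sqrt n+1$, even with about $\sqrt n$ tasks. Next, for all sufficiently large $n$ and any number of tasks with positive costs, we construct one with ratio $n-2\sqrt n+o(\sqrt n)$. Its social cost is at most $1+o(1)$ times that of P on every input. We place no restriction on running time.

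## 1 Introduction

Algorithmic mechanism design [Nisan and Ronen, 1999] studies optimization problems whose input is held by self-interested agents. In scheduling, the agents are machines that would like to work as little as possible. Koutsoupias [2014] proposed a model in which they are monitored instead of paid: a machine that exaggerates the time it needs for a task must spend the exaggerated time on it.

Two truthful mechanisms have been studied for a single task. Mechanism P gives every machine the same expected load and has ratio $n$. Mechanism K asks more of the fast machines and less of the slow ones, and attains the optimal ratio $\frac{n+1}{2}$. Gao and Zhang [2022] showed that this shift never increases the social cost.

Social cost adds up over tasks, so their comparison extends to many tasks. Makespan does not. Giannakopoulos, Koutsoupias and Kyropoulou [2019] showed that running K separately on each task has makespan ratio $\Theta(n^2)$, whereas equalizing the expected loads by a linear program is truthful and has ratio $n$. With many tasks, then, the best known mechanism is an extension of the worse single-task mechanism. This raises a question: *can one still gain by shifting load towards the fast machines, and how much?*

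### 1.1 Our contribution

Let $r^*(n)$ be the best makespan ratio of a truthful-in-expectation mechanism for $n$ machines and arbitrarily many tasks with positive costs. To our knowledge, the best previous bounds are $\frac{n+1}{2}\le r^*(n)\le n$. We improve both and obtain
$$r^*(n)=n-2\sqrt n+o(\sqrt n).$$

- **Lower bound.** Every truthful mechanism has ratio at least $n-2\sqrt n+1$ (Theorem 1). So the factor of two between K and P disappears.
- **Upper bound.** For sufficiently large $n$, we give a truthful mechanism Q (Theorem 2) whose ratio is $n-2\sqrt n+o(\sqrt n)$ (Theorem 3).
  - Q assigns each task exactly once and imposes no idle time.
  - Its social cost is at most $1+o(1)$ times that of P on every input.
  - It solves integral scheduling problems, and we do not claim that it runs in polynomial time.

### 1.2 Related work

The model and the bound $\frac{n+1}{2}$ are due to Koutsoupias [2014]. Our lower bound reuses his observation that a slow machine must be given enough work to deter a fast machine from imitating it. We apply it with several fast machines, and with slow machines on widely separated scales.

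The closest work is Giannakopoulos et al. [2019], which proves the upper bound $n$ and leaves the factor-two gap. One part of Q charges all machines a common load. This idea comes from their LP mechanism, which they relate to the Equal Cost mechanism of Fotakis and Tzamos. Zhang [2018] and Gao and Zhang [2022] analyze the social cost under random inputs, and the latter propose makespan as a direction for such analyses.

With payments and without monitoring, the optimal randomized ratio is now known to be $(\frac12+o(1))n$ [Anastasiadis et al., 2026; Wang et al., 2026]. Theorem 1 shows that monitoring alone is worse by an asymptotic factor of two.

We use the rounding of Shmoys and Tardos [1993] and standard facts about supermodular functions [Topkis, 1998]. The extremal-ratio argument in Appendix A is the classical one from markets with gross substitutes.

## 2 Preliminaries

There are $n\ge2$ machines and $m$ tasks. Machine $i$ needs time $t_{ij}>0$ for task $j$. A mechanism maps the reports $\tilde t$ to a lottery over schedules. The marginal probabilities of the lottery form an *allocation* $x$, that is, a nonnegative matrix whose columns sum to one. The expected cost of machine $i$ is $\sum_j x_{ij}\max\{t_{ij},\tilde t_{ij}\}$. The mechanism is *truthful* if a true report minimizes this cost, whatever the other machines report.

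Let $MS_{\mathrm M}(t)$ be the expectation of the largest realized load under mechanism M, and let $OPT(t)$ be the least makespan of a schedule. The ratio of M is $\sup_{m,t} MS_{\mathrm M}(t)/OPT(t)$. The social cost $SC_{\mathrm M}(t)$ is the sum of the expected loads. For any nonnegative matrix $x$, write $L_i(x)=\sum_jt_{ij}x_{ij}$.

**Mechanism P.** Put $T_j=(\sum_k 1/t_{kj})^{-1}$. Task $j$ goes to machine $i$ with probability $P_{ij}=T_j/t_{ij}$. Every machine has expected load $\sum_jT_j$.

For a weight vector $s\in\mathbb R^n_{\ge0}$, define
$$\lambda_j(s)=\min_k s_kt_{kj},\qquad W(s)=\sum_j\lambda_j(s),\qquad \Delta_{ij}(s)=s_it_{ij}-\lambda_j(s)\ge0 .$$
Every allocation $x$ satisfies
$$s\cdot L(x)=W(s)+\sum_{i,j}x_{ij}\Delta_{ij}(s).\tag{1}$$
In particular $W(s)\le |s|\,OPT$, where $|s|=\sum_is_i$. Inequalities between vectors or matrices are entrywise. Asymptotic notation refers to $n\to\infty$ and is uniform in $m$ and $t$.

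## 3 Lower Bound

This section shows that a few additional tasks remove most of the advantage of K.

**Theorem 1.** *For $1\le k<n$, every truthful mechanism for $k$ tasks has makespan ratio at least $1+(n-k)\frac{k}{k+1}$. Hence $r^*(n)\ge n-2\sqrt n+1$.*

*Proof.* We may assume that the ratio is at most $n$. Relabelling the machines uniformly at random preserves truthfulness and does not increase the ratio. So we may also assume that machines with equal reports have equal expected loads.

Take $k$ fast machines with cost $1$ for every task. For $l=1,\dots,n-k$, take a slow machine with cost $M^l$ for every task, where $M$ is large. Then $OPT=1$, so each slow machine receives at most $n/M$ tasks in expectation.

Now replace one slow machine by a fast one. The same bound holds for the remaining slow machines, so each of the $k+1$ fast machines has expected load at least $(k-n^2/M)/(k+1)$. The new fast machine could report the costs of the machine it replaced, and would then bear that machine's load. By truthfulness, every slow machine in the original input has expected load at least $(k-n^2/M)/(k+1)$.

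In any schedule, the total load of the slow machines is at most $1+k/M$ times the load of the slowest one that is used. With probability at least $1-n^2/M$ none is used, and the makespan is then still at least $1$. Therefore
$$MS\ \ge\ 1-\frac{n^2}{M}+\frac{n-k}{1+k/M}\cdot\frac{k-n^2/M}{k+1}.$$
Let $M\to\infty$. The resulting bound equals $n+3-(k+1)-\frac{n+1}{k+1}$. For $k+1=\lceil\sqrt{n+1}\,\rceil$ it is at least $n+2-2\sqrt{n+1}\ge n-2\sqrt n+1$. ∎

## 4 Mechanism Q

We first prescribe the expected load of each machine. We then specify a part of its allocation that deters under-reporting. Last, we prove that some allocation meets both requirements exactly.

From now on $n$ is sufficiently large, and
$$\delta=n^{-1/2},\qquad a=1+\delta,\qquad \theta=\delta/a,\qquad \zeta=n^{-1/3},\qquad \eta=n^{-1/5}.$$

### 4.1 The individual load

For $s>0$ let $\kappa_i(s)=s_i^\delta/\sum_ks_k^a$, and define
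$$R_i(t)=\sup_{s>0}\ \kappa_i(s)W(s).$$

To interpret this, consider one task with speeds $v>0$, the reciprocals of the costs. Write
$$P_i(v)=\frac{v_i}{|v|},\qquad \pi_i(v)=\frac{v_i^a}{\sum_kv_k^a},\qquad f_i(v)=v_i\max_{s\ge v}\kappa_i(s).$$
The probabilities $\pi_i$ favor fast machines slightly more than P does, but they are not truthful. Raising $\pi_i$ to $f_i$ makes the load of machine $i$ nondecreasing in its cost, and that load is $R_i$.

The maximum defining $f_i$ is attained at $s_k=v_k$ for $k\ne i$ and $s_i^a=\max\{v_i^a,\delta\sum_{k\ne i}v_k^a\}$. With $c=\theta^\theta(1-\theta)^{1-\theta}=1-O(\delta\ln n)$, this gives
$$f_i=\begin{cases}\pi_i,&\pi_i\ge\theta,\\ c\,\big(\pi_i/(1-\pi_i)\big)^{1-\theta},&\pi_i\le\theta.\end{cases}\tag{2}$$
So $c\pi_i^{1-\theta}\le f_i\le\pi_i^{1-\theta}$. Also $\pi_i^{1-\theta}=v_i/\|v\|_a$ lies between $P_i$ and $n^\theta P_i$. Thus
$$\max\{\pi_i,\,cP_i\}\le f_i\le \min\{1,\,n^\theta P_i\}.\tag{3}$$

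The $f_i$ may sum to more than one. Define
$$\gamma(v)=\sum_if_i(v)-1,\qquad \varepsilon(v)=\zeta-(1-\zeta)\gamma(v).$$
Then $0\le\gamma\le n^\theta-1=O(\delta\ln n)$, and
$$(1-\zeta)(1+\gamma)+\varepsilon=1,\qquad \zeta-O(\delta\ln n)\le\varepsilon\le\zeta.\tag{4}$$

Let $f_{ij}$ and $\varepsilon_j$ denote the values at the speed vector $(1/t_{kj})_k$ of task $j$. The vector $s/\lambda_j(s)$ dominates this speed vector, so
$$\kappa_i(s)\lambda_j(s)\le t_{ij}f_{ij},\qquad\text{and hence}\qquad R_i\le\sum_jt_{ij}f_{ij}.\tag{5}$$
By (3), $\kappa_i(s)=\pi_i(s)/s_i\le n^\theta/|s|$. So we also have $R_i\le n^\theta\, OPT$.

The next lemma gives each $R_i$ a certifying allocation, and shows that these allocations can be chosen consistently. It is proved in Appendix A.

**Lemma 1.** *For every input there are allocations $x^1,\dots,x^n$ such that*

*(a) $\kappa_i(s)\,\big(s\cdot L(x^i)\big)\le R_i$ for all $i$ and all $s>0$;*

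*(b) $x^l_{ij}\ge x^i_{ij}$ for all machines $i,l$ and tasks $j$.*

### 4.2 The common load

Assigning task $j$ with probabilities $(1-\zeta)f_{ij}$ leaves a fraction $\varepsilon_j$ unassigned. Sharing this fraction by P costs every machine $E_j=\varepsilon_jT_j$. The following properties of $E_j$ are proved in Appendix B.

**Lemma 2.** *As functions of $t_{ij}$, $E_j$ is nondecreasing and $E_j/t_{ij}$ is nonincreasing. For every input there are numbers $b_{ij}\in[\frac\zeta2P_{ij},\ \varepsilon_jP_{ij}]$ such that*

*(a) raising $t_{ij}$ by $d\ge0$ raises $E_j$ by at most $b_{ij}d$;*

*(b) $E_j-\sum_ib_{ij}\Delta_{ij}(s)\ge\varepsilon(s)\lambda_j(s)$ for all $s>0$ with $|s|=1$.*

The sum $\sum_jE_j$ can be too large for our purpose, so we allow a second way to handle the remainder. A *partial schedule* is a matrix $y$ with entries in $[0,1]$ and at most one nonzero entry in each column. Write $w_j=1-\sum_iy_{ij}$ and $h=\max_iL_i(y)$. Define
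$$D(t)=\min_y\Big\{\sum_jw_jE_j+\zeta(1+\eta)h\Big\},$$
where the minimum is over partial schedules. Taking $y=0$, or an optimal schedule, gives
$$D\le\sum_jE_j,\qquad D\le\zeta(1+\eta)\,OPT.\tag{6}$$

The load prescribed for machine $i$ is
$$u_i(t)=(1-\zeta)R_i(t)+D(t)\ \le\ \big(1+O(\delta\ln n)\big)\,OPT.\tag{7}$$

### 4.3 Feasibility and truthfulness

Call an input *spread* if $\sum_jT_j\ge(1+2\zeta)\,OPT$.

**Mechanism Q.** Given reports $t$, fix the $x^i$ of Lemma 1, the $b_{ij}$ of Lemma 2, and a minimizer $y$ for $D(t)$. Set
$$z_{ij}=(1-\zeta)f_{ij}x^i_{ij}+w_jb_{ij}+\begin{cases}\varepsilon_jy_{ij},&\text{if $t$ is spread},\\ \varepsilon_jP_{ij}y_{ij},&\text{otherwise}.\end{cases}$$
Choose an allocation $x\ge z$ with $L(x)=u(t)$. Output a lottery of least expected makespan among those with marginals $x$.

**Lemma 3.** *An allocation $x\ge z$ with $L(x)=u$ exists.*

*Proof.* Let $Z$ be the polytope of allocations $x\ge z$.

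First, we find $x^+\in Z$ with $L(x^+)\ge u$. If $t$ is not spread, take $x^+_{ij}=(1-\zeta)f_{ij}+\varepsilon_jP_{ij}$. Its loads are at least $u$ by (5) and (6). If $t$ is spread, take $x^+_{ij}=(1-\zeta)f_{ij}+\varepsilon_j(w_jP_{ij}+y_{ij})$. By (3), each load is at least $(1-\zeta)c(1+2\zeta)OPT$. This exceeds the bound in (7), because $\delta\ln n=o(\zeta)$. In both cases the columns sum to one by (4), and $x^+\ge z$ because $b_{ij}\le\varepsilon_jP_{ij}$ and $w_j+y_{ij}\le 1$.

Second, we find $x^-\in Z$ with $L(x^-)\le u$. Fix $s>0$ with $|s|=1$. Apply Lemma 1(a) for machine $l$ at the maximizer of $\kappa_l$ over $s'\ge s$. This gives $s_lR_l\ge f_l(s)\,\big(s\cdot L(x^l)\big)$. Sum over $l$ and use (1) and Lemma 1(b):
$$s\cdot R\ \ge\ (1+\gamma(s))\Big(W(s)+\sum_{i,j}x^i_{ij}\Delta_{ij}\Big).$$
Next, $h\ge s\cdot L(y)=\sum_j(1-w_j)\lambda_j+\sum_{i,j}y_{ij}\Delta_{ij}$. Together with Lemma 2(b) and $\zeta\ge\varepsilon(s)$, this gives
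$$D\ \ge\ \varepsilon(s)W(s)+\sum_{i,j}(w_jb_{ij}+\zeta y_{ij})\Delta_{ij}.$$
Combining the two bounds by (4),
$$s\cdot u\ \ge\ W(s)+\sum_{i,j}z_{ij}\Delta_{ij}\ =\ \min_{x\in Z}s\cdot L(x).$$
The equality holds because the part of task $j$ not fixed by $z$ can go to a machine with $\Delta_{ij}=0$. By continuity the inequality holds for all probability vectors $s$. The minimax theorem now gives $x^-$.

Finally, since $L(Z)$ is compact and convex, it suffices to find for each $\alpha\in\mathbb R^n$ some $x\in Z$ with $\alpha\cdot L(x)\ge\alpha\cdot u$. If $\alpha\le0$, take $x^-$. Otherwise pick $k$ with $\alpha_k>0$. Start from $x^+$ and, for every $i$ with $\alpha_i<0$, move all the masses $x^+_{ij}-z_{ij}$ to machine $k$. Such machines now have load $L_i(z)\le L_i(x^-)\le u_i$. Every other machine has load at least $u_i$. ∎

**Theorem 2.** *For sufficiently large $n$, mechanism Q is truthful. Moreover, $SC_Q(t)\le n^\theta SC_P(t)$ for every input $t$, where $n^\theta=1+o(1)$.*

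*Proof.* Let $t'$ arise from $t$ by adding a vector $d\ge0$ to row $i$. We claim that
$$u_i(t)\le u_i(t')\le u_i(t)+\sum_jz_{ij}(t)\,d_j.\tag{8}$$
The left inequality holds because $W$, $E_j$ and $h$ are nondecreasing in the costs.

For the right one, use primes for quantities at $t'$. We have $\lambda'_j\le s_kt_{kj}$ for $k\ne i$, and
$$\lambda_j'\le\lambda_j(1+d_j/t_{ij})\le s_it_{ij}+\lambda_jd_j/t_{ij}.$$
Averaging these bounds with the weights $x^i_{kj}$ gives
$$W'(s)\le s\cdot L(x^i)+\sum_jx^i_{ij}\lambda_jd_j/t_{ij}.$$
Multiply by $\kappa_i(s)$. Lemma 1(a) and (5) yield $R_i'\le R_i+\sum_jf_{ij}x^i_{ij}d_j$.

To bound $D'$, multiply each entry $y_{ij}$ of row $i$ by $t_{ij}/t'_{ij}$. This keeps $h$ unchanged and raises $w_j$ by $y_{ij}d_j/t'_{ij}$. By Lemma 2,
$$D'-D\le\sum_j\Big(w_j(E'_j-E_j)+y_{ij}d_j\frac{E_j'}{t'_{ij}}\Big)\le\sum_j(w_jb_{ij}+\varepsilon_jP_{ij}y_{ij})\,d_j .$$
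This proves (8).

Now fix the other reports. Let machine $i$ have costs $t_i$ and report $\tilde t_i$, and let $\hat t_i$ be the entrywise maximum of the two. Let $x\ge z$ be the resulting allocation. By (8),
$$u_i(t_i)\le u_i(\hat t_i)\le u_i(\tilde t_i)+\sum_jx_{ij}(\hat t_{ij}-\tilde t_{ij})=\sum_jx_{ij}\hat t_{ij}.$$
The left side is the cost of a true report and the right side is the cost of reporting $\tilde t_i$.

Last, (3), (5) and (6) give $u_i\le n^\theta\sum_jT_j$, which is the social cost bound. ∎

## 5 Makespan Ratio of Mechanism Q

In this section we match Theorem 1. We show that load from short tasks can be subtracted from the trivial bound $\sum_iu_i$ on the makespan. We then show that $\sum_iu_i$ exceeds $n-2\sqrt n$ by little more than that load.

Fix an input, and choose units so that $OPT=1$. Fix an optimal schedule, and call the machine to which it assigns a task the *owner* of that task. Let $x$ be the allocation chosen by Q, and put
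$$X(\rho)=\sum_{(i,j):\,t_{ij}\le\rho}t_{ij}x_{ij}.$$

**Lemma 4.** *For every $\rho>0$, $MS_Q\le\sum_iu_i-X(\rho)+\rho+2$.*

*Proof.* We use the Shmoys–Tardos rounding. For each machine, sort its pairs with $t_{ij}\le\rho$ by nonincreasing cost, and pour their masses $x_{ij}$ into consecutive slots of capacity one. Give every other pair a slot of its own. This is a fractional matching of tasks to slots that covers all tasks. It is therefore a convex combination of integral matchings that cover all tasks, which gives a lottery with marginals $x$.

Consider the consecutive slots of machine $i$ in any outcome. The first contributes at most $\rho$. Each later one contributes at most the fractional load of its predecessor. Their total is at most $\rho+u_i\le\rho+2$. So the makespan is at most $\rho+2$ plus the total load from pairs with $t_{ij}>\rho$. That load has expectation $\sum_iu_i-X(\rho)$. ∎

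If $MS_Q\le n-2\sqrt n$, there is nothing to prove. By Lemma 4 and (7), we may therefore assume in Lemmas 5–7 that
$$X(\rho)\le\rho+O(\sqrt n\ln n)\qquad\text{for all }\rho>0.\tag{9}$$

Put $N=n^{1/100}$. First, we show that a weight vector with $W(s)$ close to $|s|$ puts little weight on its very small coordinates. This is the reason for using partial schedules in $D$.

**Lemma 5.** *Assume (9). Let $|s|=1$ and $W(s)\ge1-\delta\ln n$. If $s_i\le N^5/n$ for all $i\in\Lambda$, then $\mu:=\sum_{i\in\Lambda}s_i<N^{-4}$.*

*Proof.* Suppose that $\mu\ge N^{-4}$. Let $y,w,h$ be those used by Q, and put $A=\sum_jw_jT_j$. By (4) and (6),
$$A+h\le1+O\big(\eta+\delta\zeta^{-1}\ln n\big)=1+O(N^{-16}).$$
The allocation $(w_jP_{ij}+y_{ij})$ has loads $A+L_i(y)$. So (1) gives
$$\sum_is_i\big(h-L_i(y)\big)+\sum_{i,j}(w_jP_{ij}+y_{ij})\Delta_{ij}=A+h-W(s)=o(\mu^2).\tag{10}$$
Every term on the left is nonnegative. Call a pair $(i,j)$ *short* if $t_{ij}\le\sqrt n$, and *long* otherwise.

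*Case 1: $h\ge\mu/2$.* From $D\le\sum_jE_j$ we get
$$\zeta(1+\eta)h\le\sum_j(1-w_j)E_j\le\zeta\Big(\sum_jT_j-A\Big).$$
Hence $\sum_jT_j\ge A+h+\eta h\ge W(s)+\eta\mu/2\ge1+2\zeta$. So the input is spread, and $x\ge\zeta y/2$.

By (10), $\sum_{i\in\Lambda}\sum_jy_{ij}\lambda_j\ge\mu h-o(\mu^2)$. A long pair has $y_{ij}\le h/\sqrt n$, and each column of $y$ has at most one nonzero entry. So long pairs contribute at most $hW(s)/\sqrt n=o(\mu^2)$ to this sum, and short pairs contribute at least $\mu^2/3$. For $i\in\Lambda$ we have $\lambda_j\le N^5t_{ij}/n$. Therefore $X(\sqrt n)\ge\zeta\mu^2n/(6N^5)$.

*Case 2: $h<\mu/2$.* Let $J$ be the set of tasks with owners in $\Lambda$. Then $\lambda_j\le N^5/n$ for $j\in J$, and $\sum_{j\notin J}\lambda_j\le1-\mu$. Also $\sum_j(1-w_j)\lambda_j\le h$. Summing $\lambda_j/t_{kj}\le s_k$ over $k$ shows that $\lambda_j\le T_j$. Thus
$$\sum_{j\in J}w_jT_j\ge W(s)-(1-\mu)-h\ge\frac\mu3,\qquad\text{so}\qquad\sum_{i\in\Lambda,\,j\in J}s_iw_jT_j\ge\frac{\mu^2}{3}.$$
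Write $s_iw_jT_j=w_jP_{ij}\Delta_{ij}+w_jT_j\lambda_j/t_{ij}$. By (10), long pairs contribute at most $o(\mu^2)+AN^5/\sqrt n=o(\mu^2)$ to the last sum. So the sum of $w_jT_j$ over short pairs is at least $\mu^2n/(4N^5)$. Since $t_{ij}x_{ij}\ge t_{ij}w_jb_{ij}\ge\zeta w_jT_j/2$, we obtain $X(\sqrt n)\ge\zeta\mu^2n/(8N^5)$.

In both cases $X(\sqrt n)=\Omega(\zeta nN^{-13})=\Omega(n^{0.53})$, contradicting (9). ∎

Next, let $X_i$ be the load of machine $i$ in $x$ from pairs with $t_{ij}\le\sqrt n/N$. Put $X=\sum_iX_i$, so that $X=O(\sqrt n\ln n)$ by (9). Move the mass of every other pair to the owner of its task. The new allocation has loads $X_i+Y_i$ with $0\le Y_i\le1$. A task costs its owner at most $1$, so
$$\sum_iY_i\le\sum_{t_{ij}>\sqrt n/N}x_{ij}\le\int_{\sqrt n/N}^\infty\frac{X(\rho)}{\rho^2}\,d\rho=O(N\ln n).\tag{11}$$
Here we used (9) for $\rho\le n$, and $X(\rho)\le2n$ for larger $\rho$. By (1),
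$$W(s)\le\sum_is_i(X_i+Y_i).\tag{12}$$

Define $H(s)=W(s)-\sum_is_i^a$ and $H^*=\max_{s\ge0}H(s)>0$. The next two lemmas use $H^*$ to connect $X$ with $\sum_iR_i$.

**Lemma 6.** *Assume (9). Every $s$ with $H(s)\ge0$ has $\max_is_i=O(N^2\sqrt n)$. Moreover, $eH^*/\delta\le X+o(\sqrt n)$.*

*Proof.* Put $B=\sqrt n/N^2$ and $C_i=B^{X_i+Y_i-1}$. Average (12), with weight $\delta\ln B$, and $W(s)\le|s|$, with the remaining weight. This gives $W(s)\le\sum_is_i(1+\delta\ln C_i)$. Since $s_i^\delta\ge1+\delta\ln s_i$,
$$H(s)\le\delta\sum_is_i\ln(C_i/s_i).\tag{13}$$
The $i$-th term of the sum is at most $C_i/e$.

By (7), $X_i\le1+O(\delta\ln n)$, so $B^{X_i-1}\le 2$. Convexity gives $B^{X_i-1}\le1/B+(1+O(\delta\ln^2n))X_i$ and $B^{Y_i}\le1+BY_i$. Hence
$$C_i\le 1/B+C_i',\qquad\text{where}\quad C_i'=\big(1+O(\delta\ln^2n)\big)X_i+2BY_i.$$
By (11), $\sum_iC'_i\le X+o(\sqrt n)$, and so $\sum_iC_i=O(N^2\sqrt n)$. If some $s_i$ exceeds $e\sum_kC_k$, the right side of (13) is negative. This proves the first claim. Inequality (13) also gives $H^*=O(N^2)$.

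Let $s$ maximize $H$. Optimality under scaling gives $W(s)=a\sum_is_i^a$, so $W(s)=H^*/\theta=O(N^2\sqrt n)$. Let $\Lambda=\{i:s_i<2N/B\}$. We claim that $\sum_{i\in\Lambda}s_i\le\sqrt n/N$.

Otherwise $|s|>\sqrt n/N\ge1$, and
$$W(s)\ge\sum_is_i^a\ge n^{-\delta}|s|^a\ge(1-\delta\ln n)|s|.$$
In particular $|s|=O(N^2\sqrt n)$. The coordinates of $s/|s|$ in $\Lambda$ are then at most $2N^4/n$, and their sum is $\Omega(N^{-3})$. This contradicts Lemma 5.

We now bound the terms of (13) at this $s$.

- If $C_i'\ge N/B$, the term is at most $(1+1/N)C_i'/e$.
- Otherwise $C_i<2N/B<1$. The term is then negative unless $i\in\Lambda$, in which case it is at most $s_i\ln(1/s_i)\le s_i\ln n+1/n$.

The terms of the second kind total at most $\sqrt n\ln n/N+1=o(\sqrt n)$. The second claim follows. ∎

**Lemma 7.** *Assume (9). Then $\sum_iR_i\le n-2\sqrt n+X+o(\sqrt n)$.*

*Proof.* The quantity $\kappa_i(s)W(s)$ is invariant under scaling $s$. It equals $s_i^\delta$ at the largest scale for which $H(s)\ge0$. Hence $R_i=q_i^\delta$, where $q_i=\max\{s_i:H(s)\ge0\}$. By Lemma 6, $q_i=O(N^2\sqrt n)$. Choose $\sigma^i$ attaining this maximum. Then $q=(q_i)_i$ is the entrywise maximum of $\sigma^1,\dots,\sigma^n$.

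Each $\lambda_j$ is supermodular, and so is $H$. Thus $H^*-H$ is nonnegative and submodular, which makes it subadditive under entrywise maxima. It follows that
$$H^*-H(q)\le\sum_i\big(H^*-H(\sigma^i)\big)\le nH^*.$$
So $\sum_iq_i^a-W(q)\le nH^*$. Using $q_i^a\ge q_i+\delta q_i\ln q_i\ge q_i-\delta$, together with (11) and (12), we get
$$\sum_iq_i(1-X_i)\le nH^*+n\delta+\sum_iq_iY_i= nH^*+o(n).$$

Let $I=\{i:X_i\le1/N\}$. At most $NX=O(N\sqrt n\ln n)$ machines lie outside $I$. By (7), each contributes at least $-O(N^2\ln n)$ to the left side, and together they contribute at least $-o(n)$. Hence $(1-1/N)\sum_{i\in I}q_i\le nH^*+o(n)$. Since $n\delta=1/\delta$, Lemma 6 gives
$$e\delta\sum_{i\in I}q_i\le X+o(\sqrt n).$$

For $i\in I$, bound the concave function $q_i^\delta$ by its tangent at $1/e$:
$$R_i\le e^{-\delta}(1-\delta+e\delta q_i)\le1-2\delta+e\delta q_i+O(\delta^2).$$
For $i\notin I$, use $R_i\le n^\theta=1-2\delta+O(\delta\ln n)$. The error terms sum to $O(N\ln^2n)$, and the lemma follows. ∎

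Finally, we combine the estimates.

**Theorem 3.** *For any number of tasks with positive costs, the makespan ratio of Q is at most $n-2\sqrt n+o(\sqrt n)$. Consequently, $r^*(n)=n-2\sqrt n+o(\sqrt n)$.*

*Proof.* As noted, we may assume (9). By (6), Lemma 7 and $\zeta\eta n=n^{7/15}=o(\sqrt n)$,
$$\sum_iu_i\le(1-\zeta)\big(n-2\sqrt n+X+o(\sqrt n)\big)+\zeta(1+\eta)n\le n-2\sqrt n+X+o(\sqrt n).$$
Apply Lemma 4 with $\rho=\sqrt n/N$, for which $X(\rho)=X$. The last statement follows with Theorems 1 and 2. ∎

## 6 Conclusion and Future Work

For one task, replacing equal loads by the best truthful rule lowers the approximation ratio by $\frac{n-1}{2}$. For the makespan of many tasks, the best possible improvement is $(2+o(1))\sqrt n$. By the social cost bound in Theorem 2, this improvement costs nothing asymptotically in the i.i.d. setting of Gao and Zhang [2022]. There, the average-case ratio of Q is at most $1+o(1)$ times that of P, whose limit is the same as that of K.

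Three questions remain. What is the order of $r^*(n)-(n-2\sqrt n)$? Is the bound of Theorem 1, maximized over $k$, exact for small $n$? Can a polynomial-time mechanism attain the same second-order term?

## Appendix

### A: Proof of Lemma 1

We smooth the minimum in $\lambda_j$ so that ties cause no difficulty. For $p>1$ and $s>0$, put
$$\lambda_{j,p}(s)=\Big(\sum_k(s_kt_{kj})^{-p}\Big)^{-1/p},\qquad W_p=\sum_j\lambda_{j,p}\le W,\qquad \xi_{kj}(s)=\Big(\frac{\lambda_{j,p}(s)}{s_kt_{kj}}\Big)^{p+1}.$$
Extend $W_p$ continuously by zero to the boundary of the orthant. Three facts follow directly from these formulas.

- $\partial W_p/\partial s_k=L_k(\xi(s))$.
- $\xi_{kj}(s)$ depends on $s$ only through the ratios $s_l/s_k$, and is increasing in each.
- The numbers $\xi_{kj}^{p/(p+1)}$ sum to one over $k$, so the column sums of $\xi$ lie in $[n^{-1/p},1]$.

Let $H_p(s)=W_p(s)-\sum_ks_k^a$. The set $\{s\ge0:H_p(s)\ge0\}$ is compact and contains positive vectors, and all its nonzero elements are positive. Let $\sigma^i$ maximize $s_i$ over this set, and put $\ell^i=L(\xi(\sigma^i))$.

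We have $H_p(s)\le0$ whenever $s_i=\sigma^i_i$, since otherwise $s_i$ could be increased. So $H_p(\sigma^i)=0$, and the partial derivatives in the other coordinates vanish at $\sigma^i$. Euler's identity gives $\sigma^i\cdot\ell^i=W_p(\sigma^i)=\sum_k(\sigma^i_k)^a$. Together these yield
$$\ell^i_k=a(\sigma^i_k)^\delta\quad(k\ne i),\qquad \ell^i_i\le(\sigma^i_i)^\delta<a(\sigma^i_i)^\delta.\tag{14}$$

*Property (a).* The function $F(s)=s\cdot\ell^i-\sum_ks_k^a$ is concave and vanishes at $\sigma^i$. By (14), its gradient there is a negative multiple of the $i$-th unit vector. Hence $F(s)=0$ implies $s_i\le\sigma^i_i$. Any $s>0$ can be scaled so that $F(s)=0$, without changing $\kappa_i(s)(s\cdot\ell^i)$. After this scaling,
$$\kappa_i(s)(s\cdot\ell^i)=s_i^\delta\le(\sigma_i^i)^\delta=\kappa_i(\sigma^i)W_p(\sigma^i)\le R_i.$$

*Property (b).* We claim that $k=i$ minimizes $\sigma^l_k/\sigma^i_k$. By the choice of $\sigma^i$, the ratio at $i$ is at most one. If the claim fails, some minimizer $k\ne i$ therefore has $\sigma^l_k<\sigma^i_k$. Each ratio of another coordinate to coordinate $k$ is at least as large in $\sigma^l$ as in $\sigma^i$, so $\ell^l_k\ge\ell^i_k$. But (14) gives
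$$\ell^l_k\le a(\sigma^l_k)^\delta<a(\sigma^i_k)^\delta=\ell^i_k,$$
a contradiction. The claim implies $\xi_{ij}(\sigma^l)\ge\xi_{ij}(\sigma^i)$ for every $j$.

Let $p\to\infty$ along a sequence on which each $\xi(\sigma^i)$ converges to a matrix $x^i$. The limits are allocations, and both properties are preserved. ∎

### B: Proof of Lemma 2

For one task with cost vector $\tau$ and speeds $v_k=1/\tau_k$, put
$$\omega=\varepsilon(v)-\zeta/2\ge\zeta/4,\qquad g(\tau)=\omega/|v|.$$
Then $E_j=g(t^j)+\zeta T_j/2$, where $t^j$ is column $j$ of $t$. Both branches of (2) have value $\theta$ and derivative $1$ at $\pi_i=\theta$, so $g$ is continuously differentiable.

**First, we show that $g$ is concave in each coordinate $\tau_k$.** Write $P=P_k(v)$ and $\pi=\pi_k(v)$. Regard $G=P\omega$ as a function of $v_k$. Since $g=\tau_kG(1/\tau_k)$, it suffices to show that $G$ is concave. Each $\pi_i$ is strictly monotone in $v_k$, so $G$ is twice differentiable except at finitely many points. We check that $G''\le0$ elsewhere.

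Let $\partial=v_k\frac{d}{dv_k}$ and $\mathcal L=\partial^2+(1-2P)\partial$. From $\partial P=P(1-P)$,
$$v_k^2G''=(\partial^2-\partial)(P\omega)=-P\big[\,2P(1-P)\,\omega+(1-\zeta)\,\mathcal L\gamma\,\big].$$
As $\delta\ln n=o(\zeta)$, it is enough to prove
$$\mathcal L\gamma\ge-O(\delta\ln n)\,P(1-P).\tag{15}$$
We have $\gamma=\sum_i(f_i-\pi_i)$, and only indices with $\pi_i<\theta$ contribute.

Suppose that $i=k$ contributes. Then $P\le\pi^{1-\theta}\le\frac12$, and $f_k$ is proportional to $v_k$. So $\mathcal Lf_k=(2-2P)f_k\ge(2-2P)\pi$. From $\partial\pi=a\pi(1-\pi)$ we get $\mathcal L\pi\le a^2\pi+a(1-2P)\pi$. By (3),
$$\mathcal L(f_k-\pi)\ge-4\delta\pi\ge-O(\delta)P(1-P).$$

Suppose that $i\ne k$ contributes. Put $\pi'=\pi/(1-\pi_i)=\pi(1+O(\delta))$. Then $\partial\pi_i=-a\pi\pi_i$, $\partial f_i=-\pi'f_i$ and $\partial\pi'=a\pi'(1-\pi')$. Therefore
$$\mathcal L\pi_i=a\pi\big[a(2\pi-1)-1+2P\big]\pi_i,\qquad \mathcal Lf_i=\pi'\big[\pi'-a(1-\pi')-1+2P\big]f_i.$$
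The coefficients of $\pi_i$ and $f_i$ both equal $\pi[2(\pi+P-1)+O(\delta)]$. Since $f_i\ge\pi_i$,
$$\mathcal L(f_i-\pi_i)\ge-2\pi(1-P)(f_i-\pi_i)-O(\delta)\pi f_i.$$
Sum over these $i$, using $\gamma=O(\delta\ln n)$, $\pi\le n^\theta P$ and $\sum_{i\ne k}f_i\le n^\theta(1-P)$. This proves (15).

**Next, we derive the stated properties.** Let $g_i$ be the $i$-th partial derivative of $g$ at $t^j$. A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to its argument is nonincreasing. The function $T_j$ has both properties in $t_{ij}$ as well, so $E_j$ has them. Moreover, $0\le g_i\le g(t^j)/t_{ij}$. Set
$$b_{ij}=g_i+\tfrac\zeta2P_{ij}.$$
Then $\frac\zeta2P_{ij}\le b_{ij}\le E_j/t_{ij}=\varepsilon_jP_{ij}$. Raising $t_{ij}$ by $d$ raises $g$ by at most $g_id$, and raises $T_j$ by at most $P_{ij}d$. This proves (a).

For (b), let $\tau_i=\lambda_j(s)/s_i\le t_{ij}$ for every $i$. Concavity in coordinate $i$, followed by monotonicity in the others, gives
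$$g(t^j)-g_i\,(t_{ij}-\tau_i)\ \ge\ g(\tau)=\big(\varepsilon(s)-\zeta/2\big)\lambda_j .$$
Multiply by $s_i$ and sum over $i$ to get $g(t^j)-\sum_ig_i\Delta_{ij}\ge(\varepsilon(s)-\zeta/2)\lambda_j$. Adding $\zeta/2$ times the identity $T_j-\sum_iP_{ij}\Delta_{ij}=\lambda_j$ proves (b). ∎
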